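# Dimension-Free Convergence under General Sampling for Monotone Mean-Risk Optimization with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential convergence of sample average approximation (SAA) under non-iid sampling is usually proved by covering the feasible set, at a cost exponential in the number of decision variables. We show that this cost can be removed without any assumption on the dependence in the sample. We consider bounded convex Lipschitz losses on a convex subset of the Euclidean unit ball. The risk criteria are law invariant, Wasserstein-Lipschitz and monotone, but need not be convex. For the global solution of a smoothed and regularized SAA problem, the probability of an error larger than $C\varepsilon$ is at most $(1/\varepsilon)^{C/\varepsilon^2}$ times the largest probability that the sample average of a single $[0,1]$-valued function errs by more than $\varepsilon^2$. Here $C$ depends only on the number of constraints. No estimator can relax the order $\varepsilon^2$, improve the exponent $\varepsilon^{-2}$ by more than a logarithm, or dispense with monotonicity. For samples that obey Chernoff bounds, including Latin hypercube samples and moving windows of independent data, an effective sample size of order $\varepsilon^{-4}\log(1/\varepsilon)$ suffices. Over this class of criteria, that size is optimal up to the logarithm even for iid samples.

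**Key words.** Mean-risk optimization, sample average approximation, general sampling, exponential convergence, dimension-free bounds.

## 1 Introduction

Mean-risk models are often solved with scenarios that are not independent. Historical returns are computed over overlapping periods, and simulated returns are made dependent on purpose to reduce variance. The number of assets, meanwhile, may well exceed the number of scenarios. It is therefore natural to ask what a sample must satisfy to produce a good decision in high dimension.

We consider the problem

$$
\begin{aligned}
\min_{x\in X}\quad & \rho_0[f_0(x,\xi)]\\
\text{s.t.}\quad & \rho_j[f_j(x,\xi)]\le 0,\quad j=1,\dots,m.
\end{aligned}\tag{1.1}
$$

Here $X\subset\mathbb R^n$ is convex, $\xi$ has an unknown distribution $P$ on a measurable space $\Xi$, and the losses $f_j$ are bounded, convex and Lipschitz in $x$. Each criterion $\rho_j$ is a Lipschitz function of the law of its argument. A criterion is *monotone* if increasing the loss never decreases it. Examples are expected disutilities, conditional value-at-risk, trimmed means, and mean-variance objectives with moderate risk aversion. Since the criteria need not be convex, (1.1) may have many local solutions.

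Let $\xi^1,\dots,\xi^N$ be a sample with an arbitrary joint distribution, and let $Q$ be its empirical measure. The SAA method replaces $P$ by $Q$ in (1.1). We call a measurable function $h:\Xi\to[0,1]$ a *test function*, and we describe the pointwise accuracy of the sample by

$$
\beta(\delta):=\sup_h\ \mathrm{Prob}\{|Qh-Ph|>\delta\}.\tag{1.2}
$$

The supremum is outside the probability, so (1.2) concerns one integral at a time.

Dai, Chen and Birge [6], Homem-de-Mello [10] and Xu [21] showed that pointwise exponential convergence passes to optimal solutions under non-iid sampling. Xu and Zhang [22], whose paper is our starting point, extended this principle to constrained variance minimization and applied it to portfolio selection with taxation. These works do not need convexity. On a continuous feasible set, the usual passage from pointwise to uniform convergence is a covering argument. For (1.1) on the unit ball, with $m=0$, it gives

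$$
\mathrm{Prob}\{\text{error}>C\varepsilon\}\le (C/\varepsilon)^{n+1}\,\beta(\varepsilon).\tag{1.3}
$$

With Monte Carlo tail bounds, (1.3) says nothing until $N$ is of order $n$.

Dimension-free results are known under more structure. For iid samples and the expectation criterion, stochastic approximation [16] and regularized SAA [20] have error $O(N^{-1/2})$; see also Liu and Tong [14]. Plain SAA can need of order $n$ samples [9, 5]. Stochastic approximation extends to mixing sequences [7] and, for iid samples, to convex spectral risk measures [15]. For general law-invariant criteria, Leqi et al. [13] give iid bounds in terms of the complexity of the loss class, which in our setting grows with $n$. A nonconvex criterion can also be approached by generating candidates on one part of the sample and validating them on another, as in [11]. That argument requires the two parts to be independent.

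Our main result, Theorem 3.1, replaces (1.3) for monotone criteria by

$$
\mathrm{Prob}\{\text{error}>C\varepsilon\}\le (1/\varepsilon)^{C/\varepsilon^2}\,\beta(\varepsilon^2).\tag{1.4}
$$

It applies to a smoothed and regularized SAA problem. To our knowledge it is the first bound of this kind, and it differs from earlier work in three respects:

(a) the dimension is absent, although the criteria may be nonconvex;

(b) no independence, mixing, stationarity or unbiasedness is assumed;

(c) the same estimator attains the best possible iid sample size, up to a logarithm, for every scheme that obeys Chernoff bounds.

The results are statistical. We make no claim about the cost of solving the sample problem globally.

The proof does not cover $X$ or split the sample. It compares the estimator with its own conditional mean on a carefully chosen event. Optimality shows that, if the estimator is spread out on this event, then a fraction of order $\varepsilon^2$ of its variance lies in one direction. Conditioning removes such directions at a small cost in probability. The conditioning step is inspired by correlation rounding [19] and by the measure decompositions of Austin [2] and Eldan [8].

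Section 2 defines the estimator and Section 3 analyzes it. Section 4 proves lower bounds. Section 5 treats portfolio selection.

We write $\rho[Y]$ for the value of $\rho$ at the law of $Y$. The laws of $f_j(x,\cdot)$ under $P$ and $Q$ are $P_{j,x}$ and $Q_{j,x}$. For a law $\mu$ on $[0,1]$, let $S_\mu(s)=\mu((s,1])$. The Wasserstein distance is $W(\mu,\nu)=\int_0^1|S_\mu-S_\nu|\,ds$. Relative entropy is $\mathrm{KL}$, and $\mathrm{TV}(P,P')=\sup_h|Ph-P'h|$, where $h$ ranges over test functions.

## 2 Smoothed penalization

We treat the Euclidean ball and the portfolio simplex together.

**Assumption 2.1** *Problem (1.1) is feasible, and the following hold.*

*(a) $X$ is convex and compact, and we are in one of two cases.*

- *(E) $X$ lies in the Euclidean unit ball and $\|\cdot\|$ is the Euclidean norm. Put $\psi(x)=\|x\|^2$ and $D=T=1$.*
- *(S) $X$ lies in the unit simplex, $n\ge2$, and $\|\cdot\|$ is the $\ell_1$ norm. Put $\psi(x)=2\sum_i x_i\log(nx_i)$, $D=2\log n$ and $T=n^2$.*

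*(b) Each $f_j:X\times\Xi\to[0,1]$ is measurable in $\xi$, and convex and 1-Lipschitz in $x$.*

*(c) $|\rho_j(\mu)-\rho_j(\nu)|\le W(\mu,\nu)$ for all laws $\mu,\nu$ on $[0,1]$.*

*(d) $\rho_j(\mu)\le\rho_j(\nu)$ whenever $S_\mu\le S_\nu$.*

In both cases $0\le\psi\le D$ on $X$ and $D\ge1$. Moreover, every random point $x$ of $X$ satisfies

$$
\mathbb E\|x-\mathbb Ex\|^2\le \mathbb E\psi(x)-\psi(\mathbb Ex).\tag{2.1}
$$

This is an identity in case (E), and it follows from Pinsker's inequality in case (S). Extending $f_j$ to $\mathbb R^n$ by infimal convolution with the norm shows that, at each $x\in X$, it has a subgradient of dual norm at most one that is measurable in $\xi$.

Subtracting a constant, we assume $0\le\rho_0\le1$. Let $x^*$ solve (1.1), with value $v^*$. A point $x\in X$ is a *$\kappa$-solution* if

$$\rho_0(P_{0,x})\le v^*+\kappa\quad\text{and}\quad \rho_j(P_{j,x})\le\kappa\ \text{ for } j\ge1.$$

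Throughout Sections 2 and 3,

$$
1/\varepsilon\ \text{is an integer}\ \ge12,\qquad \delta=\varepsilon^2,\qquad M=m+1.
$$

We may assume $N\ge1/\delta$, because repeating every observation equally often does not change $Q$.

### 2.1 Reformulation

Let $\mathcal Y$ be the space of real arrays $y=(y_{j,i})$ with rows $j=0,\dots,m$ and $2N$ columns. Give it the inner product $\langle y,z\rangle=N^{-1}\sum_{j,i}y_{j,i}z_{j,i}$ and the associated norm $|\cdot|$. Gradients on $\mathcal Y$ refer to this inner product. For a vector $b$ of any length, put $S_b(s)=N^{-1}\#\{i:b_i>s\}$.

Let $a=(1/N,2/N,\dots,1)$, and let $y(x)$ be the array with rows

$$
y_j(x)=\big(f_j(x,\xi^1),\dots,f_j(x,\xi^N),\,a\big).
$$

The dummy entries $a$ turn small errors in probabilities into small displacements of entries; see Lemma 2.2. Define

$$
R_j(y)=\inf_\nu\Big\{\rho_j(\nu)+\int_0^1\big(S_{y_j}-S_a-S_\nu\big)_+\,ds\Big\},
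$$

where $\nu$ ranges over laws on $[0,1]$. Comparing $\mu$ and $\nu$ with the law whose tail is $\max(S_\mu,S_\nu)$ gives

$$\rho_j(\mu)\le\rho_j(\nu)+\int_0^1(S_\mu-S_\nu)_+\,ds.$$

Hence

$$
R_j(y(x))=\rho_j(Q_{j,x}).\tag{2.2}
$$

For a *level* $c\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, combine the objective and constraints into $R^c=\max\{R_0-c,R_1,\dots,R_m\}$. Its Lasry–Lions regularization is

$$
\Phi_c(y)=\sup_{z}\inf_{z'}\Big\{R^c(y+z+z')+\frac{|z'|^2}{4\varepsilon}-\frac{|z|^2}{2\varepsilon}\Big\}.
$$

Our sample problem is

$$
\min_{x\in X}\ F_c(x):=\Phi_c(y(x))+6M\varepsilon\,\psi(x).\tag{2.3}
$$

Let $c^N$ be the least level for which this minimum is at most $8MD\varepsilon$, with $c^N=1$ if there is none. The estimator $x^N$ is any measurable global minimizer of $F_{c^N}$. It uses no information about how the sample was generated.

**Lemma 2.1** *We have $R^c-2\varepsilon\le\Phi_c\le R^c$. The function $\Phi_c$ is invariant under permutations within rows. It is differentiable, its gradient is $(1/\varepsilon)$-Lipschitz, and all entries of the gradient lie in $[0,1]$.*

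**Proof.** The function $R^c$ is bounded and invariant under these permutations. It is nondecreasing and $(1/N)$-Lipschitz in each entry. These properties pass to $\Phi_c$.

Also, $R^c$ is $\sqrt2$-Lipschitz for $|\cdot|$. Taking $z=0$ gives the lower bound on $\Phi_c$, and taking $z'=-z$ gives the upper bound.

The Lasry–Lions theorem [12, 1] concerns a bounded uniformly continuous function on a Hilbert space. It states that infimal convolution with $|\cdot|^2/(2s)$, followed by supremal convolution with $-|\cdot|^2/(2t)$ for $0<t<s$, gives a differentiable function whose gradient is $\max\{1/t,1/(s-t)\}$-Lipschitz. Take $s=2\varepsilon$ and $t=\varepsilon$. ∎

### 2.2 Stability of the scenario weights

Let $1/\eta$ be an integer. Two laws on $[0,1]$ are *$\eta$-close* if their tails differ by at most $\eta$ at each of $0,\eta,\dots,1-\eta$. Monotonicity of the tails between these points gives

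$$
W(\mu,\nu)\le2\eta\quad\text{whenever $\mu$ and $\nu$ are $\eta$-close}.\tag{2.4}
$$

**Lemma 2.2** *Fix a level $c$ and laws $\nu_0,\dots,\nu_m$. There are continuous functions $w_j:\mathbb R\to[0,1]$ with the following property. Suppose $y$ has rows $(b_j,a)$, where the empirical law of $b_j\in[0,1]^N$ is $\delta$-close to $\nu_j$. Then the array $w(y)=(w_j(y_{j,i}))$ satisfies*

$$
|\nabla\Phi_c(y)-w(y)|^2\le128M\varepsilon^2 .
$$

**Proof.** Fix one such array $y^0$, with rows $(b_j^0,a)$. If there is none, there is nothing to prove.

Exchanging two entries of a row exchanges the corresponding entries of the gradient. By Lemma 2.1, these gradient entries therefore differ by at most $1/\varepsilon$ times the difference of the exchanged entries. By interpolation, $\nabla\Phi_c(y^0)=w(y^0)$ for some $(1/\varepsilon)$-Lipschitz functions $w_j:\mathbb R\to[0,1]$. This identity persists under permutations within rows of $y^0$.

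Let $y$ be as in the statement. We claim that

$$S_{y_j}(s+4\delta)\le S_{y_j^0}(s)\quad\text{for all real } s.$$

This is trivial if $s<0$ or $s+4\delta\ge1$. Otherwise, using a multiple of $\delta$ in $[s,s+\delta]$, we get $S_{b_j}(s+4\delta)\le S_{b_j^0}(s)+2\delta$. On the other hand, $S_a(s)-S_a(s+4\delta)\ge4\delta-1/N\ge3\delta$. The claim follows, and it also holds with $y$ and $y^0$ exchanged.

Corresponding order statistics of $y_j$ and $y_j^0$ thus differ by at most $4\delta$. After permuting $y^0$, we have $|y-y^0|^2\le32M\delta^2$. Both $\nabla\Phi_c$ and $w$ are $(1/\varepsilon)$-Lipschitz and they agree at $y^0$, which gives the result. ∎

## 3 Convergence analysis

The first part of our theorem needs no assumption on the sample. The second uses the following condition, in which $N_e$ is an effective sample size.

**Assumption 3.1** *For some $N_e\ge0$ and every bounded measurable $h$,*

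$$
\mathbb E\,e^{N_e\,Qh}\le (Pe^h)^{N_e}.
$$

Every sample satisfies this with $N_e=0$. Here are three useful cases.

- An iid sample has $N_e=N$. So does a stratified sample with one independent point in each of $N$ equally likely strata, by the arithmetic-geometric mean inequality.
- If the observations have law $P$ and split into $b$ classes, each consisting of independent observations, Hölder's inequality gives $N_e=N/b$.
- A Latin hypercube sample in any dimension has $N_e=N/2$. Indeed, Carlen, Lieb and Loss [4] proved that $\mathbb E\prod_i\varphi_i(\pi(i))\le\prod_i(\mathbb E\varphi_i(\pi(i))^2)^{1/2}$ for a uniform permutation $\pi$ and nonnegative $\varphi_i$. Apply this to $\prod_i e^{h(\xi^i)/2}$, one coordinate at a time, and use Jensen's inequality for the independent positions within cells.

For an event $E$ of positive probability, put

$$
\ell(E)=-\log\mathrm{Prob}(E),\qquad Q^E=\mathbb E[Q\mid E],\qquad x^E=\mathbb E[x^N\mid E].
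$$

We measure the total spread and the directional spread of the estimator by

$$
\Delta(E)=\mathbb E[\psi(x^N)\mid E]-\psi(x^E),\qquad
\lambda(E)=\max_{\|g\|_*\le1}\mathrm{Var}(g^{\top}x^N\mid E).
$$

In case (E), these are the trace and the largest eigenvalue of the conditional covariance matrix.

Let $\tau=\varepsilon^7/(3MTD)$. We call $E$ *regular* for a probability measure $P'$ if

$$
\mathrm{Prob}\{|Qh-P'h|>\delta\mid E\}\le\tau\quad\text{for every test function }h.
$$

The first lemma passes from scalar to vector averages. Its proof is the Gaussian argument behind the little Grothendieck inequality [18].

**Lemma 3.1** *Let $E$ be regular for $P'$, and let $g$ be a measurable map from $\Xi$ to the unit ball of a Euclidean space. Then*

$$\mathrm{Prob}\{\|(Q-P')g\|_2>4\delta\mid E\}\le\tau/\delta^2.$$

**Proof.** For an independent standard Gaussian vector $G$, put

$$h_G=\|g\|_2\,\mathrm{sign}(G^{\top}g),\qquad \varphi(G)=(Q-P')h_G.$$

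Since $g=\sqrt{\pi/2}\,\mathbb E_G[Gh_G]$, the Cauchy–Schwarz inequality, applied in each unit direction, gives

$$
\|(Q-P')g\|_2^2\le\tfrac\pi2\,\mathbb E_G\varphi(G)^2 .
$$

For fixed $G$, the conditional probability that $|\varphi(G)|>2\delta$ is at most $\tau$. By Fubini's theorem and Markov's inequality, the Gaussian measure of $\{|\varphi|>2\delta\}$ is at most $\delta^2$, except with conditional probability $\tau/\delta^2$. Since $|\varphi|\le2$, we then have $\mathbb E_G\varphi^2\le8\delta^2$. ∎

The next lemma is where monotonicity and optimality are combined.

**Lemma 3.2** *Suppose that $c^N$ is constant on $E$ and that $E$ is regular for $P'$. Then*

$$
\varepsilon^2\Delta(E)\le\lambda(E)+71\varepsilon^4.\tag{3.1}
$$

*If also $\lambda(E)\le\varepsilon^2(\Delta(E)+\varepsilon^2)/2$, then at some outcome in $E$,*

$$
\max_j W(Q_{j,x^N},P_{j,x^N})\le49\varepsilon+\mathrm{TV}(P',P).\tag{3.2}
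$$

**Proof.** All probabilities and expectations in this proof are conditional on $E$. Let $c$ be the value of $c^N$. Put $\bar x=x^E\in X$ and $u=x^N-\bar x$. Let $g_j(\xi)$ be a measurable subgradient of $f_j(\cdot,\xi)$ at $\bar x$, with $\|g_j\|_*\le1$.

Apply Lemma 2.2 with $\nu_j=P'_{j,\bar x}$, and define

$$
q(\xi)=\sum_j w_j(f_j(\bar x,\xi))\,g_j(\xi),\qquad A(\xi)=\s\sum_j g_j(\xi)g_j(\xi)^{\top}.
$$

These functions do not depend on the realized sample.

Let $\mathcal A$ be the event that every $Q_{j,\bar x}$ is $\delta$-close to $\nu_j$ and that, for all $p\in\mathbb R^n$,

$$
|p^{\top}(Q-P')q|\le4M\delta\|p\|,\qquad |p^{\top}[(Q-P')A]\,p|\le4M\delta\|p\|^2.\tag{3.3}
$$

The closeness conditions fail with probability at most $M\tau/\delta$.

To bound the failure probability of (3.3) in case (E), apply Lemma 3.1 to $q/M$ and to $A/M$, using the Frobenius norm for the latter. In case (S), use a union bound over the $n+n^2$ entries, each of which takes values in $[-M,M]$. In either case, (3.3) fails with probability at most $2T\tau/\delta^2$. Therefore

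$$
\mathrm{Prob}(\mathcal A^c)\le\varepsilon^3/D.\tag{3.4}
$$

Put $y=y(\bar x)$. Let $z_{j,i}=g_j(\xi^i)^{\top}u$ for $i\le N$, and $z_{j,i}=0$ for $i>N$. Convexity of the losses gives $y(x^N)\ge y+z$ entrywise. Since $\Phi_c$ is nondecreasing, Lemmas 2.1 and 2.2 give, on $\mathcal A$,

$$
\begin{aligned}
\Phi_c(y(x^N))-\Phi_c(y)
&\ge\langle\nabla\Phi_c(y),z\rangle-\frac{|z|^2}{2\varepsilon}\\
&\ge\langle w(y),z\rangle-\frac{|z|^2}{\varepsilon}-\frac\varepsilon2|\nabla\Phi_c(y)-w(y)|^2\\
&\ge u^{\top}Qq-\frac{u^{\top}(QA)u}{\varepsilon}-64M\varepsilon^3 .
\end{aligned}
$$

Now use $F_c(x^N)\le F_c(\bar x)$, the bounds (3.3), and $4\varepsilon^2\|u\|\le\varepsilon\|u\|^2+4\varepsilon^3$. On $\mathcal A$ we obtain

$$
6M\varepsilon\big(\psi(x^N)-\psi(\bar x)\big)+u^{\top}P'q
\le\frac{u^{\top}(P'A)u}{\varepsilon}+5M\varepsilon\|u\|^2+68M\varepsilon^3.\tag{3.5}
$$

The right side is nonnegative, and the left side never exceeds $6M\varepsilon D+2M\le3MD$. So (3.5) holds on all of $E$ after adding $3MD\,\mathbf 1_{\mathcal A^c}$ on the right.

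Take expectations. The linear term vanishes because $\mathbb Eu=0$. Also $\mathbb E[u^{\top}(P'A)u]\le M\lambda(E)$, and $\mathbb E\|u\|^2\le\Delta(E)$ by (2.1). Together with (3.4), this proves (3.1).

Under the additional hypothesis, (3.1) gives $\Delta(E)\le143\varepsilon^2$. By Markov's inequality and (3.4), some outcome in $E\cap\mathcal A$ has $\|u\|\le24\varepsilon$. At that outcome, (2.4) and the Lipschitz property of $f_j$ yield

$$
W(Q_{j,x^N},P_{j,x^N})\le2\|u\|+2\delta+\mathrm{TV}(P',P).
$$

This implies (3.2). ∎

We now find an event to which Lemma 3.2 applies. Under Assumption 3.1, Jensen's inequality gives $N_e(Q^Eh-\log Pe^h)\le\ell(E)$. By the variational formula for relative entropy,

$$
I(E):=N_e\,\mathrm{KL}(Q^E\|P)\le\ell(E).\tag{3.6}
$$

When $N_e=0$, we take $I$, and every other term multiplied by $N_e$, to be zero. Put $\Lambda_0=(2D/\varepsilon^2)^{6/\varepsilon^2}$.

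**Lemma 3.3** *Under Assumption 3.1, every event $B$ of positive probability contains an event $E$ of positive probability such that*

*(a) $2\ell(E)-I(E)\le2\ell(B)+2\log\Lambda_0$;*

*(b) $\lambda(E)\le\varepsilon^2(\Delta(E)+\varepsilon^2)/2$;*

*(c) if $N_e\varepsilon^4\ge\log(10/\tau)$, then $E$ is regular for $Q^E$.*

**Proof.** On subevents of $B$ of positive probability, consider

$$
\mathcal G(E)=2\ell(E)-I(E)+\frac{12}{\varepsilon^2}\log\big(\Delta(E)+\varepsilon^2\big).
$$

It is bounded below by (3.6). Choose $E$ with

$$\mathcal G(E)\le\min\{\mathcal G(B),\ \inf\mathcal G+\tau/2\}.$$

Since $0\le\Delta\le D$ and $I(B)\ge0$, part (a) follows.

Partition $E$ into finitely many events $E_i$ with positive conditional probabilities $p_i$, and let $\mathrm{Ent}(p)=-\sum p_i\log p_i$. Then

$$
\sum_i p_i\ell(E_i)=\ell(E)+\mathrm{Ent}(p),\qquad
\sum_i p_iI(E_i)=I(E)+N_e\sum_i p_i\mathrm{KL}(Q^{E_i}\|Q^E).
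$$

We have $\sum p_i\mathcal G(E_i)\ge\mathcal G(E)-\tau/2$. Bounding the logarithm by its tangent at $\Delta(E)+\varepsilon^2$ therefore gives

$$
N_e\sum_i p_i\mathrm{KL}(Q^{E_i}\|Q^E)
+\frac{12}{\varepsilon^2}\,\frac{\Delta(E)-\sum_i p_i\Delta(E_i)}{\Delta(E)+\varepsilon^2}
\le2\,\mathrm{Ent}(p)+\frac\tau2.\tag{3.7}
$$

Both terms on the left are nonnegative, since (2.1) implies

$$
\Delta(E)-\sum_i p_i\Delta(E_i)=\sum_i p_i\psi(x^{E_i})-\psi(x^E)\ge\sum_i p_i\|x^{E_i}-x^E\|^2.\tag{3.8}
$$

For (b), assume $\lambda(E)>0$ and let $g$ attain it. Partition $E$ according to the integer nearest to

$$\zeta=g^{\top}(x^N-x^E)/\sqrt{\lambda(E)}.$$

The variance of $\zeta$ is one on $E$ and at most $1/4$ on each cell. So the right side of (3.8) is at least $3\lambda(E)/4$.

Moreover, $\sum p_i|i|\le3/2$. Comparison with the distribution $2^{-|i|}/3$ on the integers gives

$$\mathrm{Ent}(p)\le\log3+\tfrac32\log2<2.2.$$

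The right side of (3.7) is thus at most $4.5$, which proves (b).

For (c), let $h$ be a test function and split $E$ according to whether $Qh-Q^Eh>\delta$. Let $p$ be the conditional probability of this deviation. By (3.7) and Pinsker's inequality,

$$
2N_e\delta^2p\le2p\log(e/p)+\tau/2.
$$

If $p\ge\tau/2$, then $N_e\delta^2\le\log(2e^{3/2}/\tau)<\log(10/\tau)$, a contradiction. The lower deviation is treated in the same way. ∎

We can now prove the main result.

**Theorem 3.1** *Let Assumption 2.1 hold, let $1/\varepsilon\ge12$ be an integer, and put*

$$
\Lambda=\big(2MTD/\varepsilon^2\big)^{7/\varepsilon^2}.
$$

*Let $\mathcal F$ be the event that $x^N$ is not a $61MD\varepsilon$-solution of (1.1).*

*(i) For every joint distribution of the sample,*

$$
\mathrm{Prob}(\mathcal F)\le\Lambda\,\beta(\varepsilon^2).
$$

*(ii) Under Assumption 3.1,*

$$
\mathrm{Prob}(\mathcal F)\le\Lambda\,e^{-N_e\varepsilon^2}.
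$$

*In case (E), $D=T=1$ and neither bound depends on $n$.*

**Proof.** Let $B_*$ be the event that some $Q_{j,x^*}$ is not $\varepsilon$-close to $P_{j,x^*}$. Then $\mathrm{Prob}(B_*)\le M\beta(\varepsilon)/\varepsilon$. For each level $c$, let

$$
B_c=\Big\{c^N=c,\ \max_jW(Q_{j,x^N},P_{j,x^N})>50\varepsilon\Big\}.
$$

We first show that $\mathcal F\subset B_*\cup\bigcup_cB_c$. Let $c^*$ be the least level not below $v^*$. Outside $B_*$, relations (2.2) and (2.4) and Lemma 2.1 give

$$F_{c^*}(x^*)\le2\varepsilon+6MD\varepsilon\le8MD\varepsilon.$$

Hence $c^N\le v^*+\varepsilon$ and $R^{c^N}(y(x^N))\le(8MD+2)\varepsilon$. If in addition no $B_c$ occurs, then $x^N$ is an $(8MD+53)\varepsilon$-solution. This proves the inclusion.

It remains to bound the probability of each $B_c$, which we may assume to be positive. There are at most $2/\varepsilon$ levels.

Part (i). Apply Lemma 3.3 to $B_c$ with $N_e=0$. The resulting event $E$ cannot be regular for $P$, because (3.2) would then contradict the definition of $B_c$. Therefore $\mathrm{Prob}(E)<\beta(\delta)/\tau$. By Lemma 3.3(a),

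$$\mathrm{Prob}(B_c)\le\Lambda_0\beta(\delta)/\tau.$$

Summing, and using $\beta(\varepsilon)\le\beta(\delta)$, we get

$$
\mathrm{Prob}(\mathcal F)\le7MTD\,\varepsilon^{-8}\Lambda_0\,\beta(\delta)\le\Lambda\beta(\delta).
$$

Part (ii). Since $\Lambda\ge(10/\tau)^{1/\varepsilon^2}$, the claim is trivial unless $N_e\varepsilon^4\ge\log(10/\tau)$. In that case, Lemma 3.3 gives an event $E\subset B_c$ to which Lemma 3.2 applies with $P'=Q^E$. By (3.2), $\mathrm{TV}(Q^E,P)>\varepsilon$. Pinsker's inequality, (3.6) and Lemma 3.3(a) then give

$$
2N_e\varepsilon^2\le I(E)\le2\ell(E)-I(E)\le2\ell(B_c)+2\log\Lambda_0.
$$

Thus $\mathrm{Prob}(B_c)\le\Lambda_0e^{-N_e\varepsilon^2}$. Assumption 3.1 and Hoeffding's lemma also give $\beta(\varepsilon)\le2e^{-2N_e\varepsilon^2}$. The total is at most $(4M/\varepsilon)\Lambda_0e^{-N_e\varepsilon^2}\le\Lambda e^{-N_e\varepsilon^2}$. ∎

**Remark 3.1** Fix $m$ and consider case (E).

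- If $\beta(\varepsilon^2)$ decays exponentially in $N$, so does $\mathrm{Prob}(\mathcal F)$, with the same exponent and an extra factor independent of $n$. No constraint qualification is used, since feasibility is approximate.
- Under Assumption 3.1, failure probability $\eta$ is reached with
$$N_e=O\big(\varepsilon^{-4}\log(1/\varepsilon)+\varepsilon^{-2}\log(1/\eta)\big).$$
- Suppose only that $\mathbb E(Qh-Ph)^2\le\Gamma/N$ for all test functions, with $\Gamma$ fixed. Part (i) and Chebyshev's inequality give an error of order $\sqrt{\log\log N/\log N}$, with probability tending to one. This covers pairwise independent samples. It also covers scrambled nets [17], for which $\Gamma$ depends on the net parameters but not on $n$.

## 4 Lower bounds

In this section $m=0$, we are in case (E), and $\rho$ satisfies Assumption 2.1(c). The positive constants $c$ and $C$ depend only on $\rho$. The *excess* of a decision is its true risk minus the optimal risk.

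Let

$$0<\beta_0\le\delta\le1/2,\qquad k=\log(1/\beta_0),\qquad N\ge6k/\delta^2.$$

We call an excess $e$ *unavoidable* in dimension $n$ if there are $X$ and $f$ satisfying Assumption 2.1(a),(b), and a finite family of joint laws for the sample, with two properties.

- Each joint law is exchangeable and satisfies $\beta(\delta)\le\beta_0$, with $P$ its one-observation marginal.
- Every estimator, even a randomized one that knows $X$, $f$ and the family, has excess at least $e$ with probability at least $c$ under some member of the family.

A criterion is *homogeneous* if $\rho[tY]=t\rho[Y]$ for $0\le t\le1$. It *prefers a coin toss* if $\rho[Y+\sigma S]<\rho[Y]$ for some $Y$ and $S\ge0$ with $Y\pm S\in[0,1]$. Here $\sigma$ is a uniform sign independent of $(Y,S)$.

For example, the integral of the quantile function over $[a,b]$, with $0\le a<b<1$, has both properties. To check the second, take $Y=S=\frac12\mathbf 1_A$ with $1-b<\mathrm{Prob}(A)\le2(1-b)$.

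**Theorem 4.1**

*(i) If $\rho$ is monotone and nonconstant, an excess $c\sqrt\delta$ is unavoidable for $n\ge Ck/\delta$.*

*(ii) If $\rho$ is monotone and homogeneous and prefers a coin toss, an excess $c/\sqrt k$ is unavoidable for $n\ge Ck$.*

*(iii) If $\rho$ is not monotone, an excess $c$ is unavoidable for $n\ge Ck$.*

By (i), the pointwise accuracy in (1.4) must be $O(\varepsilon^2)$, whatever dimension-free prefactor is allowed. This is so even for the expectation. By (ii), the logarithm of the prefactor must be at least of order $\varepsilon^{-2}$. By (iii), no dimension-free prefactor exists for a nonmonotone criterion, such as a multiple of the variance.

The proofs use convex losses supported on spherical caps, a device due to Feldman [9]. For $0<\kappa<1$, a *$\kappa$-code* is a set $V\subset\{\pm d^{-1/2}\}^d$ whose distinct elements have inner product at most $\kappa$. By Hoeffding's inequality, a maximal such set has at least $e^{\kappa^2d/2}$ elements. We always use maximal codes.

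We combine this device with a dependent sample that contains a spurious pattern. The Bessel estimate in the next lemma is familiar from statistical query lower bounds [3].

**Lemma 4.1** *Let $Z=(Z_i)_{i\in\mathcal I}$ be independent Bernoulli$(p)$ variables, where $0<p<1$ and $|\mathcal I|\ge8/(p\beta_0^3)$. Let $U$ be independent of $Z$, and let $P^i$ be the law of $(U,Z)$ given $Z_i=1$. Suppose that $\mathrm{TV}(\tilde P^i,P^i)\le\delta/8$, and let $P$ be the average of the $\tilde P^i$.*

*Draw $i$ uniformly once, and then draw an iid sample from $\tilde P^i$. For every test function $h$,*

$$
\mathrm{Prob}\{|\tilde P^ih-Ph|>\delta/2\}\le\beta_0/2.\tag{4.1}
$$

*If $N\ge6k/\delta^2$, then $\beta(\delta)\le\beta_0$.*

**Proof.** Let $P^\circ$ be the law of $(U,Z)$. The functions $\chi_i=(Z_i-p)/\sqrt{p(1-p)}$ are orthonormal, and

$$P^ih-P^\circ h=\sqrt{(1-p)/p}\;P^\circ(h\chi_i).$$

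By Bessel's inequality,

$$
\mathrm{Var}_i(P^ih)\le\frac1{4p|\mathcal I|}.\tag{4.2}
$$

Chebyshev's inequality at the threshold $\delta/4$, together with the total variation bounds, gives (4.1). Given $i$, Hoeffding's inequality bounds the probability of $|Qh-\tilde P^ih|>\delta/2$ by $2e^{-N\delta^2/2}\le\beta_0/2$. ∎

**Proof of Theorem 4.1.** In each part we choose $\kappa$ and $p$ in terms of $\rho$. We then take a $\kappa$-code $V$ in dimension $d=\lceil C'k\rceil$, with $C'$ large enough that $|V|-1\ge8/(p\beta_0^3)$. In particular, $1/(|V|-1)\le p$. An instance embeds in every higher dimension.

Part (i). Let $r(t)$ be the risk of the constant loss $t$. Put $a=r(1)-r(0)>0$, $p=a/24$ and $\kappa=1/4$. Choose an integer $L$ of order $1/\delta$, and put $\gamma=L^{-1/2}$ and $s=\gamma/8$. We take $L$ large enough that

$$L\ge8/\delta,\qquad 1/L\le p,\qquad s\le a/24.$$

Since $r(1-12s)-r(0)\ge a/2$, summing increments of length $s$ gives some $t\in[0,1-12s]$ with

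$$
r(t+s)-r(t)\ge as/2.\tag{4.3}
$$

Let $X$ consist of the vectors $(x_1,\dots,x_L)$ with $x_l\in\mathbb R^d$ and $\|x_l\|\le\gamma$. An observation is $\xi=(Z,J,e)$, where $Z=(Z_{l,v})$ is a binary array, $J\in\{1,\dots,L\}$ and $e\in V$. Define

$$
f(x,\xi)=t+\tfrac12\Big[\max_{l,\,v\in V}(1-Z_{l,v})\big(v^{\top}x_l-\gamma/4\big)_+ +\gamma-e^{\top}x_J\Big].
$$

This is convex and 1-Lipschitz, with values in $[t,t+12s]$.

Given $\mathbf v=(v_1,\dots,v_L)\in V^L$, generate independent observations as follows. Set $Z_{l,v_l}=1$ for every $l$, and draw the other entries independently as Bernoulli$(p)$. Draw $J$ uniformly and independently, and set $e=v_J$.

A member of our family is specified by an index $l_0$ and the vectors $v_l$ with $l\ne l_0$. The remaining vector $v_{l_0}$ is drawn uniformly, once for the whole sample. Replacing $e$ by a fixed vector when $J=l_0$ changes the law of an observation by at most $1/L\le\delta/8$ in total variation. So Lemma 4.1 applies.

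The decision with $x_l=\gamma v_l$ for $l\ne l_0$ and $x_{l_0}=0$ has loss $t+4s\mathbf 1_{\{J=l_0\}}$. The optimal risk is therefore at most $r(t)+4ps$.

Put the uniform prior on the family. Then $l_0$ is uniform and independent of $\mathbf v$, the sample and the output $x$ taken together. Call a block $l$ *used* if $v_l^{\top}x_l>\gamma/2$. We consider two cases.

- If fewer than $pL$ blocks are used, then with $P$-probability at least $1-2p$ the block $J$ is unused and differs from $l_0$. On that event $f\ge t+s$.
- Otherwise, $l_0$ is used with conditional probability at least $p$. When it is, $f\ge t+s$ whenever $Z_{l_0,v_{l_0}}=0$. For a fresh observation from $P$, this has probability at least $1-2p$.

Thus, with probability at least $p$, the output has risk at least $r(t+s)-2ps$. By (4.3), its excess is at least $as/2-6ps=as/4\ge c\sqrt\delta$. The dimension is $Ld\le Ck/\delta$.

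For parts (ii) and (iii), the family is indexed by $v\in V$. Draw $v'$ uniformly from $V\setminus\{v\}$, once for the whole sample. Given $v'$, the observations are independent. In each one, $Z_v=Z_{v'}=1$ and the other entries of $(Z_w)_{w\in V}$ are independent Bernoulli$(p)$. The remaining components of $\xi$ are independent of $Z$.

Lemma 4.1 applies, and $P(Z_w=1)\le2p$ for $w\ne v$. The conditional law of the sample depends only on the unordered pair $\{v,v'\}$. Under the uniform prior, no rule can therefore identify $v$ with probability above $1/2$.

Part (ii). Let $g=\rho[Y]-\rho[Y+\sigma S]>0$. Put $\kappa=g^2/8$, $p=g/4$ and $\gamma=d^{-1/2}$. Enlarging $C'$, we may assume $\gamma\le\kappa$. Let $X=\mathrm{conv}\,V$, let $J$ be an independent uniform coordinate, and put

$$
f(x,\xi)=\tfrac12\Big[\gamma Y+\sigma Sx_J+\max_{w\in V}(1-Z_w)(w^{\top}x-\kappa)_+\Big].
$$

This satisfies Assumption 2.1(b). At $x=v$, the risk is $\frac\gamma2(\rho[Y]-g)$.

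Suppose $w^{\top}x\le2\kappa$ for all $w\in V$. Then $\|x\|^2\le2\kappa$, so $\mathbb E|x_J|\le\gamma g/2$. The risk is then at least $\frac\gamma2(\rho[Y]-g/2)$.

Suppose instead that $w^{\top}x>2\kappa$ for some $w\ne v$. Then $f\ge\frac\gamma2Y(1-Z_w)$, which gives the same lower bound.

An excess below $\gamma g/4$ thus identifies $v$ as the only codeword whose inner product with $x$ exceeds $2\kappa$.

Part (iii). There are $[0,1]$-valued variables $A\le B$ with $g=\rho[A]-\rho[B]>0$. Subdividing the segment from $A$ to $B$, we may assume $B-A\le1/4$. Let $\kappa=1/8$ and $p=g$. On the unit ball, put

$$
f(x,\xi)=A+4(B-A)\max_{w\in V}Z_w\big(w^{\top}x-3/4\big)_+.
$$

The caps $\{w^{\top}x>3/4\}$ are disjoint, because the sum of two distinct codewords has norm at most $3/2$. At $x=v$ the loss is $B$. Outside the cap of $v$, we have $\mathbb E|f-A|\le g/2$, so the excess is at least $g/2$. A smaller excess identifies $v$. ∎

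**Remark 4.1** These constructions also give lower bounds in terms of $N$ alone.

In part (ii), take $d=O(\log N)$ with $|V|-1\ge N/p$. By (4.2), $\mathbb E(Qh-Ph)^2\le1/(2N)$ for every test function. Yet no estimator avoids an excess $c/\sqrt{\log N}$. So the last rate in Remark 3.1 is optimal for its class of samples, up to $\sqrt{\log\log N}$. A Monte Carlo variance bound cannot replace exponential tails.

In part (i), construct the instance with $\delta=N^{-1/2}$ and $\beta_0=e^{-N}$, where $N\ge4$. Inequality (4.1) does not involve the sample size. With Hoeffding's inequality, it gives $\beta(t)\le3e^{-Nt^2/2}$ for all $t>0$. Yet no estimator avoids an excess $cN^{-1/4}$ when $n\ge CN^{3/2}$. Thus the iid rate $N^{-1/2}$ for the expectation does not follow from pointwise sub-Gaussian convergence. For this class of samples, Theorem 3.1(i) gives $O((\log N/N)^{1/6})$. We do not determine its exact exponent.

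Finally, the sample size in Theorem 3.1(ii) is optimal up to its logarithm.

**Proposition 4.1** *Let $\rho$ be the integral of the quantile function over $[0,\frac14]\cup[\frac12,\frac34]$. For each $N$ and $n\ge C\sqrt N$, there is an instance on which every estimator using $N$ iid observations has, for some $P$, excess at least $cN^{-1/4}$ with probability at least $1/2$.*

The proof is in the appendix.

## 5 The portfolio selection problem with taxation costs

Let $X$ be a closed convex set of long-only portfolios of $n\ge2$ assets. Let $H(x,\xi)$ be the after-tax profit. Suppose that $H$ is concave in $x$, that $|H|\le\bar r$, and that $H$ is $\bar r$-Lipschitz for the $\ell_1$ norm.

For bounded returns, this includes the piecewise linear progressive tax in [22]. It also allows separately taxed accounts and convex Lipschitz transaction costs. The normalized loss $f=\frac12-H/(2\bar r)$ satisfies Assumption 2.1(b). Consider

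$$
\min_{x\in X}\ \rho[f(x,\xi)]\qquad\text{s.t.}\qquad\mathbb E f(x,\xi)\le d_0.\tag{5.1}
$$

The constraint is a lower bound on expected profit.

**Proposition 5.1** *Suppose that (5.1) is feasible and that $\rho$ satisfies Assumption 2.1(c),(d). Let the scenarios be computed from $N$ consecutive overlapping windows, each of $b$ periods, in an iid sequence of one-period returns. For $0<\kappa,\eta<1$, the estimator (2.3), with a suitable $\varepsilon$, is a $\kappa$-solution with probability at least $1-\eta$ whenever*

$$
N\ge Cb\left(\frac{\log^4n}{\kappa^4}\log\frac n\kappa+\frac{\log^2n}{\kappa^2}\log\frac1\eta\right).
$$

*Here $C$ is an absolute constant. The same holds for Latin hypercube scenarios, with $b=2$.*

**Proof.** Windows whose starting times are congruent modulo $b$ are independent. Hence Assumption 3.1 holds with $N_e=N/b$. The Latin hypercube case was checked in Section 3. Apply Theorem 3.1(ii) in case (S), with $M=2$ and $1/\varepsilon=\lceil244\log n/\kappa\rceil$. ∎

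For the mean-variance objective, write

$$
\mathbb EY+\theta\,\mathrm{Var}\,Y=\min_{t\in[0,1]}\mathbb E\big[Y+\theta(Y-t)^2\big].
$$

If $0\le\theta\le1/2$, the integrand has derivative in $[0,2]$ with respect to $Y$. Proposition 5.1 then applies to half of this criterion.

If $\theta>1/2$, the criterion is not monotone. To see this, let $Y$ equal $s$ with probability $p$ and equal $1$ otherwise. The derivative in $s$ at zero is $p-2\theta p(1-p)$, which is negative for small $p$. The variance alone, used in [22], is not monotone either.

For these criteria, Theorem 4.1(iii) shows that a bound of the form (1.3) for general convex losses on the Euclidean ball must have a prefactor exponential in $n$. It does not rule out better bounds for special losses, such as a tax levied only on total profit.

## References

[1] H. Attouch and D. Azé, Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method, *Annales de l'Institut Henri Poincaré, Analyse non linéaire*, Vol. 10, pp. 289–312, 1993.

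[2] T. Austin, Measure concentration and the weak Pinsker property, *Publications mathématiques de l'IHÉS*, Vol. 128, pp. 1–119, 2018.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *Proceedings of STOC*, 1994.

[4] E. Carlen, E. H. Lieb and M. Loss, An inequality of Hadamard type for permanents, *Methods and Applications of Analysis*, Vol. 13, 2006.

[5] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398, 2023.

[6] L. Dai, C. H. Chen and J. R. Birge, Convergence properties of two-stage stochastic programming, *Journal of Optimization Theory and Applications*, Vol. 106, pp. 489–509, 2000.

[7] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan, Ergodic mirror descent, *SIAM Journal on Optimization*, Vol. 22, pp. 1549–1578, 2012.

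[8] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probability Theory and Related Fields*, Vol. 176, pp. 737–755, 2020.

[9] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, arXiv:1608.04414, 2016.

[10] T. Homem-de-Mello, On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling, *SIAM Journal on Optimization*, Vol. 19, pp. 524–551, 2008.

[11] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan, Realizable learning is all you need, *TheoretiCS*, Article 2, 2024.

[12] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel Journal of Mathematics*, Vol. 55, pp. 257–266, 1986.

[13] L. Leqi, A. Huang, Z. C. Lipton and K. Azizzadenesheli, Supervised learning with general risk functionals, arXiv:2206.13648, 2022.

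[14] H. Liu and J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664, 2024.

[15] R. Mehta, V. Roulet, K. Pillutla, L. Liu and Z. Harchaoui, Stochastic optimization for spectral risk measures, arXiv:2212.05149, 2022.

[16] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, *SIAM Journal on Optimization*, Vol. 19, pp. 1574–1609, 2009.

[17] A. B. Owen, Scrambling Sobol' and Niederreiter–Xing points, *Journal of Complexity*, Vol. 14, pp. 466–489, 1998.

[18] G. Pisier, Grothendieck's theorem, past and present, *Bulletin of the American Mathematical Society*, Vol. 49, pp. 237–323, 2012.

[19] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proceedings of SODA*, 2012.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Stochastic convex optimization, *Proceedings of COLT*, 2009.

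[21] H. Xu, Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming, *Journal of Mathematical Analysis and Applications*, Vol. 368, pp. 692–710, 2010.

[22] H. Xu and D. Zhang, Monte Carlo methods for mean-risk optimization and portfolio selection, *Computational Management Science*, Vol. 9, pp. 3–29, 2012.

## Appendix

**Proof of Proposition 4.1.** The criterion satisfies Assumption 2.1(c),(d). Let $V$ be a $(1/8)$-code in dimension $d=\lceil C'\sqrt N\rceil\ge16$. Put $\gamma=d^{-1/2}$ and $X=\mathrm{conv}\,V$.

An observation consists of a fair coin, a uniform sign $\sigma$, a uniform coordinate $J$, and bits $(Z_w)_{w\in V}$, all independent. According to the coin, the loss is

$$
\tfrac12(\gamma+\sigma x_J)\qquad\text{or}\qquad\tfrac12+U_x,
\quad\text{where}\quad U_x=\tfrac12\max_{w\in V}Z_w\big(w^{\top}x-\tfrac18\big)_+.
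$$

The first branch lies below the second. Writing $q_x$ for the quantile function of $U_x$, we get

$$
\rho[f(x,\xi)]=\frac18+\frac{\gamma-\mathbb E|x_J|}{8}+\frac12\int_0^{1/2}q_x(t)\,dt .
$$

Under $P_v$, let $Z_v$ have mean $1/2$ and let all other bits have mean $1/2+\gamma$. The minimum risk is $1/8$, attained at $x=v$.

If $w^{\top}x\le1/4$ for all $w\in V$, then $\|x\|\le1/2$ and $\mathbb E|x_J|\le\gamma/2$. The excess is then at least $\gamma/16$.

If $w^{\top}x>1/4$ for some $w\ne v$, then $U_x\ge1/16$ with probability at least $1/2+\gamma$. The excess is then at least $\gamma/32$.

Any decision with excess below $\gamma/32$ therefore identifies $v$.

Let $P_\circ$ give every bit the mean $1/2+\gamma$. Then

$$
\mathrm{KL}(P_v\|P_\circ)=-\tfrac12\log(1-4\gamma^2)\le4/d,\qquad \log|V|\ge d/128.
$$

By Fano's inequality, the probability of identifying a uniformly chosen $v$ is at most $128(4N/d+\log2)/d$. This is at most $1/2$ when $C'$ is large. Since $\gamma$ is of order $N^{-1/4}$, the result follows. ∎
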